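# Two signs but not three: Qualitative information in regression checks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lavergne and Patilea check a regression model by integrating a kernel statistic over single indices. When $k$ marginal effects are known to share their sign, they suggest keeping only the indices whose $k$ coefficients share their sign. We determine how far this device can be taken. We consider a linear null model with at least three regressors, a smooth and rapidly decreasing design density, and departures that have $s\ge5$ bounded derivatives and do obey the sign restriction. For $k=2$ and a small enough bandwidth, the restricted test is uniformly consistent at a polynomial $L^1$ rate, whose exponent approaches the parametric one as $s$ grows. For $k\ge3$, we construct a design and departures of logarithmic size against which, with normal errors, its power is asymptotically equal to its size. The unrestricted test detects the same departures. For $k\ge8$, this failure occurs for every nondegenerate Gaussian design.

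Keywords: Hypothesis testing, Shape restrictions, Limited-angle tomography, Sturm–Hurwitz theorem.

AMS classification: Primary 62G10; Secondary 62G08, 42B10.

## 1 Introduction

Many checks of a parametric regression deal with a large number of regressors by looking at one linear index at a time. Examples are the tests of Bierens (1982) and Escanciano (2006). Lavergne and Patilea (2006, 2012), hereafter LP, integrate the kernel statistic of Zheng (1996) over a set $B$ of directions. For bounded regressors, any $B$ with nonempty interior identifies the null hypothesis, so LP propose to choose $B$ from qualitative information. If some marginal effects are known to agree in sign, they keep the directions whose corresponding coefficients agree in sign. Their introduction illustrates this with two regressors, and their simulations use three.

LP's theory concerns one fixed shape of departure, multiplied by a vanishing constant. Uniform power depends instead on how stably a function is determined by its projections. With all directions available, stability is of Hölder type; see Gerber, Jiang, Polyanskiy and Sun (2023) for sharp inequalities and their consequences for testing. With an open set of directions missing, one faces limited-angle tomography, which is severely ill-posed (Davison, 1983; Quinto, 1993). Cholaquidis (2026) shows that every angular gap then rules out Hölder stability, even on Sobolev balls, and obtains sharp logarithmic rates. These lower bounds use perturbations that oscillate along a missing direction. They thus describe what happens when the qualitative information is *false*.

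Our goal is to find out what happens when it is *true*. Let $X\in\mathbb R^q$ and

$$Y=(1,X')\theta_0+\delta(X)+\varepsilon,\qquad \mathbb E[(1,X')\delta(X)]=0. \tag{1.1}$$

The null hypothesis is $H_0:\delta(X)=0$. The information is that

$$\partial_i\delta(x)\,\partial_j\delta(x)\ge0\qquad\text{for all } x\in\mathbb R^q \text{ and } i,j\le k. \tag{1.2}$$

The common sign may vary with $x$. We impose (1.2) on the departure itself. Imposed on the regression function alone it would say little, since large positive slopes in $\theta_0$ make it hold for any $\delta$ with bounded gradient. When $\theta_0=0$, our examples satisfy both versions. The matching set of directions is

$$B_k=\{\beta:\|\beta\|=1,\ \beta_1,\dots,\beta_k\ge0\}.$$

The half-hypersphere $B_1$ gives the unrestricted test.

Under (1.2), the departure only varies along directions that the test examines, so one may expect the restriction to be harmless. We show that this is so for two regressors and no more. Take $q\ge3$, a $C^s$ design density with rapidly decreasing derivatives, and departures bounded in $C^s$, where $s\ge5$.

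- For $k=2$ and a small enough bandwidth, LP's directional consistency can be improved to uniform consistency at a polynomial rate, for every such design. The exponent tends to $1/2$ as $s\to\infty$.
- For $k\ge3$, no polynomial rate holds for every such design. For one fixed compactly supported design and normal errors, the restricted test has no power against departures of logarithmic size that satisfy (1.2). The unrestricted test detects them.
- For $k\ge8$, no special design is needed. With normal errors, polynomial rates fail for every Schwartz density, and departures of logarithmic size are missed for Gaussian regressors.

The positive result rests on a planar analog of the Sturm–Hurwitz theorem. The classical theorem and its extensions relate a spectral gap to the number of zeros (Eremenko and Novikov, 2004) or to the length of the nodal set (Steinerberger, 2018). Ours relates an angular gap to the *direction* of the nodal curves. The negative results rest on waves whose phase increases in every variable, although each of their frequencies has coordinates of both signs. We are not aware of earlier versions of either fact.

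Section 2.1 proves these two facts. Section 2.2 describes the test, and Section 2.3 states the theorems. Section 3 draws some practical consequences. The remaining proofs are in the Appendix.

## 2 Methods and results

### 2.1 The sign principle

Write $\widehat g(\xi)=\int e^{-i\xi'x}g(x)\,dx$, and let

$$\mathcal C_k=\{\xi:\xi_i\xi_j\ge0\text{ for all }i,j\le k\}$$

be the double cone generated by $B_k$. Let $f$ and $f_\beta$ be the densities of $X$ and $X'\beta$. By Parseval's formula and polar coordinates, the quantity estimated by LP is

$$J_k(\delta)=\int_{B_k}\mathbb E\big[\mathbb E^2(\delta(X)|X'\beta)f_\beta(X'\beta)\big]d\beta=\frac1{2\pi}\int_{\mathcal C_k}|\widehat{\delta f}(\xi)|^2\,\|\xi\|^{1-q}\,d\xi. \tag{2.1}$$

Condition (1.2) says that $\nabla\delta$ takes its values in $\mathcal C_k$. The question is whether this forces a sizeable part of the spectrum of $\delta f$ into $\mathcal C_k$. Throughout, $c$ and $C$ are positive constants whose values may change.

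**Lemma 2.1** *Let $f$ and $\delta$ be $C^5$ functions on $\mathbb R^2$, with $f\ge0$, $f=0$ outside $[-1,1]^2$, and $\partial_1\delta\,\partial_2\delta\ge0$ everywhere. Then $g=\delta f$ satisfies, for an absolute constant $C$,*

$$\|g\|_\infty^{18}\le C\left(\int_{\xi_1\xi_2\ge0}|\widehat g(\xi)|\,d\xi\right)\left(\int(1+\|\xi\|)^3|\widehat g(\xi)|\,d\xi\right)^{17}. \tag{2.2}$$

If the first integral is small then, after a reflection, $g$ is nearly the real part of a holomorphic function of two variables. We examine the zero of $g$ at which the imaginary part is largest. This use of an extremal boundary point is in the spirit of the lemmas of Hopf, Julia and Jack (1971).

**Proof.** *Reductions.* Both sides of (2.2) are continuous in the Sobolev $H^5$ norm of $g$. Adding a small smooth function to $f$, we may assume that $f>0$ on the open square. Subtracting a small constant from $\delta$, we may assume by Sard's theorem that $0$ is a regular value of $\delta$. By homogeneity, we take the second integral in (2.2) equal to one.

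Now change $x_2$ into $-x_2$. Then $\partial_1\delta\,\partial_2\delta\le0$, and the first integral becomes

$$\Delta=\int_{\xi_1\xi_2\le0}|\widehat g(\xi)|\,d\xi.$$

It is positive because $\widehat g$ is analytic.

Let $\Gamma=\{g=0\}$. Through each point of $\Gamma$ passes a curve contained in $\Gamma$, unbounded in both directions, along which both coordinates are nondecreasing. Outside the open square, take a horizontal or vertical line. On the closed one-dimensional manifold $\{\delta=0\}$, follow the unit tangent field $(|\partial_2\delta|,|\partial_1\delta|)/\|\nabla\delta\|$. We call these curves *rising*.

*Holomorphic extensions.* Let $V=[0,\infty)^2$, let $\mathbb H$ be the open upper half-plane, and set

$$F(z)=\frac1{2\pi^2}\int_V\widehat g(\xi)e^{i\xi'z}\,d\xi,\qquad z\in\mathbb R^2+iV.$$

This function is holomorphic on $\mathbb H^2$. Its derivatives of order at most three are continuous and bounded by one up to the boundary.

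For a unit vector $v\in V$, define $F_v$ in the same way with the half-plane $\{\xi'v>0\}$ in place of $V$. It is defined at the points $x+\zeta v$ with $x\in\mathbb R^2$ and $\zeta\in\overline{\mathbb H}$. There $|F_v-F|\le\Delta$, and on $\mathbb R^2$ we have $\operatorname{Re}F_v=g$. Put

$$\lambda=\sup_\Gamma\operatorname{Im}F,\qquad \lambda_1=\lambda+2\Delta,\qquad \Psi_v=\lambda_1+iF_v.$$

Since $F$ vanishes at infinity on $\mathbb R^2$, we have $0\le\lambda\le1$.

Fix $x$ and consider $\psi(\zeta)=\Psi_v(x+\zeta v)$. It is holomorphic on $\mathbb H$, continuous on $\overline{\mathbb H}$, and tends to $\lambda_1>0$ at infinity. For real $t$, $\operatorname{Im}\psi(t)=g(x+tv)$, and $\operatorname{Re}\psi(t)\ge\Delta$ whenever this imaginary part vanishes. So the boundary values of $\psi$ avoid the ray $(-\infty,0]$. By the argument principle, $\psi$ omits this ray on $\overline{\mathbb H}$.

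On the real line, $|\arg\psi|<\pi$. Moreover $\arg\psi=0$ outside an interval $I$ of length at most 3, because $g$ vanishes outside the square. The Schwarz formula gives, for $0<r\le1$,

$$\Big|\ln\frac{|\psi(ir)|}{\lambda_1}\Big|=\Big|\frac1\pi\int_I\frac{t\arg\psi(t)}{t^2+r^2}\,dt\Big|\le2\ln\frac1r+4. \tag{2.3}$$

Since $|\psi'|\le1$, it follows that $|g(x)|\le|\psi(0)|\le e^4\lambda_1r^{-2}+r$. Taking $r=(\lambda_1/3)^{1/3}$ yields $\|g\|_\infty^3\le C\lambda_1$. As $\Delta\le1$, it remains to show that $\lambda^6\le C\Delta$.

*The extremal point.* Suppose not. Then there is a sequence of functions $g$ along which $\Delta/\lambda^6\to0$. We omit its index and pass freely to subsequences. Let $x_0\in\Gamma$ attain $\lambda$, and expand

$$\Phi(z):=i[F(x_0+z)-F(x_0)]=A_1z_1+A_2z_2+Q(z)+O(\|z\|^3),$$

where $Q$ is a quadratic form with bounded coefficients. Since $|\operatorname{Re}F(x_0)|\le\Delta$, we have $|\Phi(z)-\Psi_v(x_0+z)|\le4\Delta$ wherever both are defined. This has three consequences.

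(a) If $x_0+x\in\Gamma$, then $\Phi(x)$ is within $4\Delta$ of $[0,\infty)$.

(b) By (2.3), $|\Phi(irv)|\ge e^{-4}\lambda r^2-4\Delta$ for unit $v\in V$ and $0<r\le1$.

(c) Let $D$ be a $2\times d$ matrix with nonnegative entries and nonzero columns, and let $\mu>0$ satisfy $\Delta=o(\mu)$. Both may vary along the sequence. If $\Phi(Dz)/\mu$ converges locally uniformly to a nonconstant polynomial $P$, then $P$ omits $(-\infty,0]$ on $\mathbb H^d$.

To see (c), let $\Psi(z)=\Psi_v(z)$ with $v=\operatorname{Im}z/\|\operatorname{Im}z\|$. This function omits the ray, and is continuous by dominated convergence. Suppose $P(z_0)=-t\le0$. Choose a small complex disc through $z_0$ on whose boundary $P+t$ has no zero. The winding number of $P+t$ on this boundary is positive. The same is eventually true of $\Psi(x_0+Dz)/\mu+t$, which must then vanish in the disc. This is impossible.

*Step 1: $|A_1|+|A_2|\ge c\lambda^2$ eventually.* Otherwise, along a subsequence, we can choose $r=o(\lambda)$ such that $|A_1|+|A_2|=o(\lambda r)$ and $\Delta=o(\lambda r^2)$. The rising curve through $x_0$ contains a point $x_0+rv$ with $v\in V$ of unit norm. Locally uniformly in $\zeta\in\overline{\mathbb H}$,

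$$\Phi(\zeta rv)=Q(v)r^2\zeta^2+o(\lambda r^2).$$

By (b), $|Q(v)|\ge c\lambda$. With $\mu=|Q(v)|r^2$ we get a limit $b\zeta^2$ with $|b|=1$. Property (c) forces $b=-1$, while (a) at $\zeta=1$ forces $b=1$.

*Step 2: $\min(|A_1|,|A_2|)\ge c\lambda^3$ eventually.* Otherwise, say, $|A_1|=o(\lambda^3)$, and $|A_2|\ge c\lambda^2$ by Step 1. Choose $r=o(\lambda^2)$ such that $|A_1|=o(\lambda r)$ and $\Delta=o(\lambda r^2)$. Property (b) with $v=(1,0)'$ gives $|Q(v)|\ge c\lambda$ as before. Put $\mu=|Q(v)|r^2$ and $r_2=\mu/|A_2|=o(r)$. Then

$$\frac{|A_1|r+rr_2+r^3}{\mu}\le C\,\frac{|A_1|}{\lambda r}+\frac r{|A_2|}+C\,\frac r\lambda\to0.$$

Hence $\Phi(rz_1,r_2z_2)/\mu$ has a limit $bz_1^2+az_2$ with $|a|=|b|=1$. Since $z_1^2$ ranges over $\mathbb C\setminus[0,\infty)$, this polynomial takes the value $-1$ on $\mathbb H^2$, contrary to (c).

*Step 3.* Choose $\mu=o(\lambda^6)$ with $\Delta=o(\mu)$, and put $r_j=\mu/|A_j|$. By Step 2, $r_j^2=o(\mu)$. Hence $\Phi(r_1z_1,r_2z_2)/\mu$ has a limit $a_1z_1+a_2z_2$ with $|a_j|=1$. If $a_1\ne a_2$, then $a_1\mathbb H+a_2\mathbb H=\mathbb C$. So (c) gives $a_1=a_2$.

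The rising curve contains a point $x_0+(r_1t_1,r_2t_2)'$ with $t_j\ge0$ and $t_1+t_2=1$. It contains another with $t_j\le0$ and $t_1+t_2=-1$. By (a), both $a_1$ and $-a_1$ belong to $[0,\infty)$, a contradiction. ■

The next lemma shows that a third variable changes the picture. It borrows the idea of carrier suppression from frequency modulation. We modulate a plane wave so that its own frequency disappears and all side frequencies fall outside the cone. The difficulty is to keep the phase increasing in every variable.

**Lemma 2.2** *Let $m\in\{3,8\}$ and $q\ge m$. There are $\eta\in(0,1/2)$ and smooth periodic functions $w$ and $\rho>0$ on $\mathbb R^q$ with the following properties, where $\ell(x)=(1-\eta)\sum_{j=1}^qx_j$ and $u=\ell+w$.*

*(i) $\partial_ju\ge\eta$ for all $j\le q$.*

*(ii) $\rho(x)e^{iu(x)}=\sum_\xi c_\xi e^{i\xi'x}$, where $\sum|c_\xi|<\infty$ and every frequency $\xi$ is at distance at least $\eta$ from $\mathcal C_m$.*

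*(iii) If $m=8$, then $\rho\equiv1$.*

**Proof.** We look for $w$ and $\rho$ that depend only on $x_1,\dots,x_m$, are $2\pi$-periodic in each, and are unchanged when the same constant is added to all of them. Write $\langle\cdot\rangle$ for the average over a period. It suffices to obtain

$$\partial_jw\ge-(1-2\eta)\quad\text{for all }j,\qquad \langle\rho e^{iw}\rangle=0. \tag{2.4}$$

Indeed, (i) is then immediate. The frequencies of $\rho e^{iw}$ are nonzero vectors of $\mathbb Z^m$ with zero sum, so each has a coordinate $\le-1$ and another $\ge1$. Every frequency of $\rho e^{iu}$ therefore has, among its first $m$ coordinates, one $\le-\eta$ and another $\ge2-\eta$. This gives (ii).

Let $\{t\}\in[0,2\pi)$ denote $t$ modulo $2\pi$. Our building block is

$$\omega_d(x)=\min_{\nu\in2\pi\mathbb Z^d}\Big[d\max_j(x_j+\nu_j)-\sum_j(x_j+\nu_j)\Big]=\min_{l\le d}\sum_{j\le d}\{x_l-x_j\}.$$

It is Lipschitz, periodic, and unchanged by a common shift. The first expression shows that $\omega_d+\sum_jx_j$ is nondecreasing in each variable, so $\partial_j\omega_d\ge-1$. Mollification preserves these properties.

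*The case $m=3$.* We have $\omega_3(0)=0$ and $\omega_3(0,2\pi/3,4\pi/3)=2\pi$. Take $\eta=1/8$, and let $w$ be $3/4$ times a fine mollification of $\omega_3$. Its range is an interval longer than $\pi$, so

$$\min_t\,\langle\max(\cos(w-t),0)\rangle>0.$$

Hence $(a,b)\mapsto\langle\exp(a\cos w+b\sin w)\rangle$ tends to infinity with $\|(a,b)\|$ and has a minimizer. At the minimizer, $\rho=\exp(a\cos w+b\sin w)$ satisfies (2.4) by the first-order conditions.

*The case $m=8$.* Put

$$S(x)=\omega_4(x_1,\dots,x_4)-\omega_4(-x_5,\dots,-x_8),\qquad S_0=\max(-\pi,\min(S,\pi)).$$

Then $\partial_jS_0\ge-1$. Moreover $S_0$ changes sign under the isometry $x\mapsto-(x_5,\dots,x_8,x_1,\dots,x_4)$. We claim that

$$\langle\cos S_0\rangle<0. \tag{2.5}$$

Granting this, let $S_1$ be a radial mollification of $S_0$ that still satisfies (2.5). By symmetry, $\langle e^{itS_1}\rangle$ is real. It equals one at $t=0$ and is negative at $t=1$, so it vanishes at some $t=1-2\eta\in(0,1)$. Then $w=tS_1$ and $\rho\equiv1$ satisfy (2.4).

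To prove (2.5), let $x$ be uniform on the torus. The minimizing index $l$ in $\omega_4$ is almost surely unique, and by symmetry we may condition on $l=4$. Before conditioning, the variables $U_j=\{x_4-x_j\}$, $j\le3$, are independent and uniform. Replacing $l=4$ by the index of the order statistic $U_{(i)}$ changes the sum by $2\pi i-4U_{(i)}$. Thus $\omega_4$ has the law of $U_1+U_2+U_3$ given that $U_{(i)}\le i\pi/2$ for $i=1,2,3$.

Write $U_j=\frac\pi2(a_j+V_j)$, with $a_j$ an integer and $V_j$ uniform on $[0,1)$. The admissible $(a_1,a_2,a_3)$ are the permutations of $000$, $001$, $002$, $011$ and $012$. These are the 16 parking functions of length three (Konheim and Weiss, 1966). Their sums $0,1,2,3$ occur $1,3,6,6$ times.

Therefore $S$ has the law of $\frac\pi2(H+N)$. Here $N$ is a sum of six independent uniform variables on $[-\frac12,\frac12]$, and $H$ is an independent symmetric integer variable with

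$$256\,\mathbb P(H=j)=82,\ 57,\ 24,\ 6\qquad\text{for }|j|=0,1,2,3.$$

Let $\phi(t)=(1+\cos(\pi t/2))\,\mathbb I\{|t|\le2\}$ and $\phi_j=\mathbb E\phi(j+N)\ge0$. Then $1+\langle\cos S_0\rangle=\sum_j\mathbb P(H=j)\phi_j$. Since $\sum_j\phi(t+2j)=2$ for all $t$, the $\phi_j$ sum to 2 over even $j$, and also over odd $j$. Finally,

$$\phi_0\le1+\mathbb E\cos(\pi N/2)=1+(8/\pi^2)^3<1.54.$$

Hence

$$256\,(1+\langle\cos S_0\rangle)\le82\phi_0+24(2-\phi_0)+57\cdot2=162+58\phi_0<252,$$

which proves (2.5). ■

In the examples below, $\cos u$ supplies the departure and $\rho$ modulates the density of the regressors. Lemma 2.1 shows that with two variables no choice of density can hide the departure in this way.

### 2.2 The test

Let $\widehat U_i$ be the least-squares residuals from a sample of size $n$ from (1.1). LP's statistic is

$$I_n(B_k)=\frac1{n(n-1)}\sum_{i\ne j}\widehat U_i\widehat U_jL(X_i-X_j),\qquad L(x)=\frac1h\int_{B_k}K\Big(\frac{x'\beta}h\Big)d\beta.$$

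The *test on $B_k$* rejects when $nI_n(B_k)>\widehat c_n$. We fix integers $q\ge3$ and $s\ge5$.

**Assumption D** *(a) The pairs $(\varepsilon_i,X_i)$ are i.i.d., with $\mathbb E(\varepsilon|X)=0$ and $\mathbb E(\varepsilon^2|X)\le\overline\sigma^2<\infty$. (b) The density $f$ is $C^s$. It decreases faster than every power of $\|x\|$, and so do its derivatives up to order $s$.*

**Assumption K** *$K$ is a bounded symmetric density whose Fourier transform is integrable, and $h\to0$.*

**Assumption C** *There is $c_n=c_n(X_1,\dots,X_n)=O_{\mathbb P}(1)$ such that $\widehat c_n=c_n+o_{\mathbb P}(1)$, both under $H_0$ and under the alternatives considered.*

For $q\ge3$, one coordinate of a uniform point on the sphere has a bounded density. Hence, uniformly in $h$,

$$0\le L(x)\le C/\|x\|,\qquad \mathbb EL^2(X_1-X_2)\le C. \tag{2.6}$$

Li and Zhu (2017) found a related inverse-distance formula for a Gaussian kernel and Gaussian directions.

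In LP's notation, (2.6) gives $v_n^2=O_{\mathbb P}(h)$, whereas Lemma 3.2(ii) of their 2006 paper asserts a positive limit. We therefore make no use of their null distribution. Their critical value $z_{1-\alpha}\widehat v_nh^{-1/2}$ satisfies Assumption C whenever $\widehat v_n/v_n\to1$ in probability. By Lemma A.1 below, so does the exact conditional null quantile, which is the target of the bootstrap.

### 2.3 Asymptotic analysis

Let $\mathcal D_k$ be the set of functions $\delta\in C^s(\mathbb R^q)$ that satisfy (1.2) and the orthogonality condition in (1.1), and whose derivatives of orders $0$ to $s$ are bounded by one. Thus $\mathcal D_q\subset\dots\subset\mathcal D_1$. Define

$$\gamma_s=\frac{(s+68)(2s+q-1)}{2s(s-1)}.$$

For fixed $q$, $\gamma_s\to1$ as $s\to\infty$.

**Theorem 2.3** *Let $k\le2$ and $\gamma>\gamma_s$. Under Assumptions D, K and C, and if $nh^{2s+q-1}=O(1)$, the power of the test on $B_k$ tends to one against every sequence $\delta_n\in\mathcal D_k$ such that*

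$$n^{1/(2\gamma)}\,\mathbb E|\delta_n(X)|\to\infty.$$

The shape of $\delta_n$ may change arbitrarily with $n$, so this is a uniform result. The bandwidth $h\propto n^{-2/9}$ of LP's simulations is allowed. We do not claim that $\gamma_s$ is sharp.

Say that a test is *blind* to a sequence $\delta_n$ if its rejection probabilities under $\delta_n$ and under $H_0$ differ by $o(1)$. In the next two theorems, the errors are standard normal and independent of $X$.

**Theorem 2.4** *There are a compactly supported $C^s$ density $f$, not depending on $n$, and a sequence $\delta_n\in\mathcal D_q$ with*

$$\mathbb E|\delta_n(X)|\ge c\,(\ln n)^{-2(4s+q+1)}$$

*for large $n$, such that under Assumptions K and C the test on $B_k$ is blind to $\delta_n$ for every $3\le k\le q$. The density $f$ can be taken arbitrarily close in $L^1$ to any given density.*

**Theorem 2.5** *Let $q\ge8$, and let $f$ be any density in the Schwartz class. There is a sequence $\delta_n\in\mathcal D_q$ with $\mathbb E|\delta_n(X)|\ge n^{-o(1)}$ such that under Assumptions K and C the test on $B_k$ is blind to $\delta_n$ for every $8\le k\le q$. If $f$ is Gaussian, one can take*

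$$\mathbb E|\delta_n(X)|\ge c\,(\ln n)^{-s/2}.$$

In both theorems, all $q$ marginal effects of $\delta_n$ agree in sign at every point. The departures depend neither on the kernel nor on the bandwidth. If $nh^{2s+q-1}=O(1)$, Theorem 2.3 shows that the tests on $B_1$ and $B_2$ detect them with probability tending to one. So the loss of power is caused by the restriction of the directions.

Consider finally tests of asymptotic level $\alpha<1$ that satisfy Assumptions K and C and this bandwidth condition. Theorems 2.3 and 2.4 give an exact threshold: *the test on $B_k$ is uniformly consistent over $\mathcal D_k$ at some polynomial rate, for every model satisfying Assumption D, if and only if $k\le2$.*

## 3 Applications

### 3.1 Practical considerations

Suppose that $k\ge3$ marginal effects of the departure are known to agree in sign. There are two simple ways to use this knowledge and keep the guarantee of Theorem 2.3.

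The first is to impose the restriction on one pair of coefficients only, since $\mathcal D_k\subset\mathcal D_2$.

The second is to give the other directions a smaller weight instead of removing them, by using $I_n(B_k)+tI_n(B_1)$ for a fixed $t>0$. Under the bandwidth condition of Theorem 2.3, Lemma A.1 and (A.2) below show that $nI_n(B_k)$ is bounded from below in probability. With a critical value that is $O_{\mathbb P}(1)$, the combined test thus inherits the conclusion of Theorem 2.3 on all of $\mathcal D_1$.

### 3.2 Scope of the examples

Our results do not conflict with the gains in LP's simulations. Those use a few fixed departures and a uniform design, which Assumption D(b) does not cover. Our departures are essentially functions of a *curved* increasing index, and they oscillate faster as $n$ grows. The growth is slow: for Gaussian regressors the frequency is of order $\sqrt{\ln n}$.

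The design in Theorem 2.4 is built for the purpose. For a Gaussian design, we have shown that two signs can be used and that eight cannot. We do not settle the cases $3\le k\le7$ for that design.

## Appendix

We first prove four lemmas. Let $W$ be the matrix with zero diagonal and off-diagonal entries $L(X_i-X_j)/(n-1)$. By (2.6), its Frobenius norm $\|W\|$ is $O_{\mathbb P}(1)$. Let $\Pi$ be the projection on the columns of the design matrix, and $\Pi^\perp=I-\Pi$. Write $\boldsymbol\varepsilon=(\varepsilon_i)$ and $\boldsymbol\delta=(\delta(X_i))$. With $\widetilde W=\Pi^\perp W\Pi^\perp$,

$$nI_n(B_k)=(\boldsymbol\varepsilon+\boldsymbol\delta)'\widetilde W(\boldsymbol\varepsilon+\boldsymbol\delta).$$

Fourier inversion of $K$ gives

$$J_{k,h}(\delta):=\mathbb E[\delta(X_1)\delta(X_2)L(X_1-X_2)]=\frac1{2\pi}\int_{\mathcal C_k}\widehat K(h\|\xi\|)\,|\widehat{\delta f}(\xi)|^2\|\xi\|^{1-q}d\xi.$$

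**Lemma A.1** *Let Assumptions D and K hold. Let $\delta$, which may depend on $n$, satisfy $\|\delta\|_\infty\le1$ and $\mathbb E[(1,X')\delta(X)]=0$. Put $\tau=\|\delta\|_\infty+\sqrt{nJ_k(\delta)}$. Then*

$$\boldsymbol\varepsilon'\widetilde W\boldsymbol\varepsilon=O_{\mathbb P}(1),\qquad \boldsymbol\varepsilon'\widetilde W\boldsymbol\delta=O_{\mathbb P}(\tau),\qquad \boldsymbol\delta'\widetilde W\boldsymbol\delta=nJ_{k,h}(\delta)+O_{\mathbb P}(\tau).$$

**Proof.** Given the $X_i$, the second moments of $\boldsymbol\varepsilon'W\boldsymbol\varepsilon$, $\|W\boldsymbol\varepsilon\|$ and $\|\Pi\boldsymbol\varepsilon\|$ are at most $2\overline\sigma^4\|W\|^2$, $\overline\sigma^2\|W\|^2$ and $\overline\sigma^2(q+1)$. Expanding $\Pi^\perp=I-\Pi$ gives the first claim.

Let $\overline\delta(x)=\mathbb E[L(x-X)\delta(X)]$. Then $\overline\delta(x)=\int_{B_k}\varphi_\beta(x'\beta)\,d\beta$, where $\widehat\varphi_\beta(t)=\widehat K(ht)\widehat{\delta f}(t\beta)$. The densities $f_\beta$ are uniformly bounded by Assumption D(b). The Cauchy–Schwarz inequality and Parseval's formula therefore yield $\mathbb E\overline\delta^2(X)\le CJ_k(\delta)$. With (2.6), this gives

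$$\mathbb E\|W\boldsymbol\delta\|^2\le n\,\mathbb E\overline\delta^2(X)+C\|\delta\|_\infty^2\le C\tau^2.$$

The mean of $\boldsymbol\delta'W\boldsymbol\delta$ is $nJ_{k,h}(\delta)$. By the variance formula for U-statistics,

$$\operatorname{Var}(\boldsymbol\delta'W\boldsymbol\delta)\le Cn\,\mathbb E[\delta^2(X)\overline\delta^2(X)]+C\|\delta\|_\infty^4\le C\tau^2.$$

Finally, orthogonality gives $\|\Pi\boldsymbol\delta\|=O_{\mathbb P}(\|\delta\|_\infty)$. Hence $\|W\Pi^\perp\boldsymbol\delta\|=O_{\mathbb P}(\tau)$, and the second claim follows by conditioning on the $X_i$. The third follows from

$$|\boldsymbol\delta'(\widetilde W-W)\boldsymbol\delta|\le2\|\Pi\boldsymbol\delta\|\,\|W\boldsymbol\delta\|+\|W\|\,\|\Pi\boldsymbol\delta\|^2.\qquad■$$

**Lemma A.2** *Under Assumption D(b), for each $\gamma>\gamma_s$ there is $c>0$ such that $J_k(\delta)\ge c\,(\mathbb E|\delta(X)|)^{2\gamma}$ for $k\le2$ and all $\delta\in\mathcal D_k$.*

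**Proof.** Let $g=\delta f$, which we may assume nonzero. Then $\|g\|_1=\mathbb E|\delta(X)|\le1$ and $\|g\|_{H^s}\le C$. Put $a_0=(s+68)/(s-1)$. We first show that for each $a>a_0$,

$$\|\widehat g\|_{L^2(\mathcal C_k)}\ge c\,\|g\|_1^a. \tag{A.1}$$

Let $0\le\chi\le1$ be smooth, equal to one near the origin, and supported in $[-1,1]^q$. For $R\ge1$, put $g_R=g\,\chi(\cdot/R)$ and $G=R^{-s}g_R(R\,\cdot)$. The function $G$ is supported in $[-1,1]^q$ and is bounded in $C^s$, uniformly in $R$ and $\delta$.

Take $k=2$. For $y\in\mathbb R^{q-2}$, the slice $G_y=G(\cdot,\cdot,y)$ satisfies the assumptions of Lemma 2.1. Let $b_y$ be the $L^2$ norm of $\widehat{G_y}$ on $\{\xi_1\xi_2\ge0\}$. Splitting at radius $r\ge1$ and using Cauchy–Schwarz, the two integrals in (2.2) are at most

$$C(rb_y+r^{1-s})\qquad\text{and}\qquad C(r^4\|G_y\|_2+r^{4-s}).$$

Optimizing each in $r$ gives the bounds $Cb_y^{1-1/s}$ and $C\|G_y\|_2^{1-4/s}$. Thus

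$$\|G_y\|_2^{18}\le C\,b_y^{1-1/s}\,\|G_y\|_2^{17-68/s},$$

that is, $\|G_y\|_2^{a_0}\le Cb_y$. Square this and integrate over $y\in[-1,1]^{q-2}$. Jensen's inequality and Parseval's formula in $y$ give

$$\|G\|_1^{a_0}\le C\|G\|_2^{a_0}\le C\|\widehat G\|_{L^2(\mathcal C_k)}.$$

For $k=1$ this holds trivially, since $\mathcal C_1=\mathbb R^q$.

Undoing the scaling, $\|g_R\|_1^{a_0}\le CR^d\|\widehat{g_R}\|_{L^2(\mathcal C_k)}$ for some $d=d(s,q)>0$. Also, $\|g-g_R\|_1+\|g-g_R\|_2\le C_NR^{-N}$ for every $N$. Take $R=R_0\|g\|_1^{-(a-a_0)/d}$, and fix $N>d$ with $N(a-a_0)/d\ge a$. For $R_0$ large, $\|g_R\|_1\ge\|g\|_1/2$ and

$$\|\widehat g\|_{L^2(\mathcal C_k)}\ge(cR_0^{-d}-CR_0^{-N})\,\|g\|_1^a.$$

This proves (A.1).

Now let $b=\|\widehat g\|_{L^2(\mathcal C_k)}$. By (2.1), $b^2\le Cr^{q-1}J_k(\delta)+Cr^{-2s}$ for all $r>0$. Choose $r$ so that the last term equals $b^2/2$. Then $J_k(\delta)\ge c\,b^{(2s+q-1)/s}$, and (A.1) completes the proof. ■

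**Lemma A.3** *Let Assumptions D, K and C hold, with standard normal errors independent of $X$. If $\delta_n\in\mathcal D_1$, $\|\delta_n\|_\infty\to0$ and $\sup_{\mathcal C_k}|\widehat{\delta_nf}|=O(n^{-2})$, then the test on $B_k$ is blind to $\delta_n$.*

**Proof.** Integration by parts gives $|\widehat{\delta_nf}(\xi)|\le C(1+\|\xi\|)^{-2}$. Hence (2.1) yields $J_k(\delta_n)=O(n^{-2})$. Let $N_n=\boldsymbol\varepsilon'\widetilde W\boldsymbol\varepsilon$. By Lemma A.1 and Assumption C,

$$nI_n(B_k)-\widehat c_n=N_n-c_n+o_{\mathbb P}(1)$$

under both hypotheses, and the law of $N_n-c_n$ is the same under both. It thus suffices to show that

$$\lim_{t\downarrow0}\,\limsup_n\,\mathbb P(|N_n-c_n|\le t)=0.$$

Fix a nonzero smooth $\delta$, compactly supported in $\{f>0\}$, orthogonal to $(1,X')$ and bounded by one. Since $\widehat{\delta f}$ is analytic and nonzero, $J_k(\delta)>0$. By dominated convergence, $J_{k,h}(\delta)\to J_k(\delta)$. Lemma A.1 then gives $\boldsymbol\delta'\widetilde W\boldsymbol\delta/n\to J_k(\delta)$ in probability. As $\|\boldsymbol\delta\|^2\le n$, the largest eigenvalue $\Lambda_n$ of $\widetilde W$ exceeds a positive constant with probability tending to one.

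Given the $X_i$, the variable $N_n$ is the sum of $\Lambda_n\chi_1^2$ and an independent variable. Therefore

$$\mathbb P(|N_n-c_n|\le t\mid X_1,\dots,X_n)\le C\sqrt{t/\Lambda_n}.\qquad■$$

For the last lemma, take $m,\eta,\ell,u,\rho$ from Lemma 2.2 and a Schwartz density $p$. Put

$$U(x)=u(Tx),\qquad p_T(x)=p(x)\rho(Tx),\qquad e(T)=\sup_{\|\xi\|\ge\eta T}\big(|\widehat p(\xi)|+\|\nabla\widehat p(\xi)\|\big).$$

Let $\kappa$ be a smooth function on $\mathbb R$, bounded together with its derivatives, and equal to one within a fixed positive distance of $\ell(\operatorname{supp}p)$.

**Lemma A.4** *For large $T$, there is a smooth $b_T$ supported in $\operatorname{supp}p$ such that*

$$d_T=\kappa(U/T)\cos U+b_T\sin^2U$$

*satisfies (1.2) with $k=q$, as well as $\|d_T\|_\infty\le C$, $\|d_T\|_{C^s}\le CT^s$, and*

$$\int(1,x')\,d_Tp_T\,dx=0,\qquad\int|d_T|\,p_T\,dx\ge c,\qquad\sup_{\mathcal C_m}|\widehat{d_Tp_T}|\le Ce(T).$$

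**Proof.** Since $U/T=\ell+O(1/T)$ uniformly, $\kappa(U/T)=1$ near $\operatorname{supp}p$ for large $T$. The Fourier transform of $p_T\cos U$ at $\zeta$ is

$$\tfrac12\sum_\xi\big[c_\xi\,\widehat p(\zeta-T\xi)+\overline{c_\xi}\,\widehat p(\zeta+T\xi)\big].$$

By Lemma 2.2(ii), this function and its gradient are $O(e(T))$ uniformly on the symmetric cone $\mathcal C_m$. Write $Z(x)=(1,x')'$. Taking $\zeta=0$ shows that $m_T=\int Z\,p_T\cos U\,dx=O(e(T))$.

Fix a nonzero smooth $\varphi\ge0$ with compact support in $\{p>0\}$. The frequencies of $e^{2iu}$ are nonzero, since their coordinates sum to $2(1-\eta)q$. By the Riemann–Lebesgue lemma, $\sin^2U$ and $\cos^2U$ therefore converge weakly to $1/2$. As $\min\rho>0$, the matrix

$$\Sigma_T=\int ZZ'\varphi\,p_T\sin^2U\,dx$$

has a bounded inverse for large $T$.

Set $b_T=-\varphi\,Z'\Sigma_T^{-1}m_T$. This gives exact orthogonality, and $\|b_T\|_{C^s}=O(e(T))$. The bounds on the norms and on the Fourier transform follow. So does

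$$\int|d_T|\,p_T\,dx\ge\int p_T\cos^2U\,dx-Ce(T)\ge c.$$

It remains to check (1.2). Outside the support of $\varphi$, the gradient of $d_T$ is a scalar multiple of $\nabla U$, whose coordinates are at least $\eta T$. Near that support,

$$\nabla d_T=-\sin U\,\big[(1-2b_T\cos U)\nabla U-\sin U\,\nabla b_T\big].$$

All coordinates of the bracket are positive for large $T$. ■

**Proof of Theorem 2.3.** We have $\widehat K\ge1/2$ near zero and $\widehat K\ge-1$ everywhere. Since $\delta f$ is bounded in $H^s$ for $\delta\in\mathcal D_1$, it follows for every $k$ that

$$J_{k,h}(\delta)\ge\tfrac12J_k(\delta)-C\int_{\|\xi\|>c/h}|\widehat{\delta f}|^2\|\xi\|^{1-q}d\xi\ge\tfrac12J_k(\delta)-Ch^{2s+q-1}. \tag{A.2}$$

Lemma A.1 then gives

$$nI_n(B_k)\ge\tfrac12nJ_k(\delta_n)-O_{\mathbb P}\Big(1+\sqrt{nJ_k(\delta_n)}\Big).$$

By Lemma A.2, $nJ_k(\delta_n)\to\infty$, while $\widehat c_n=O_{\mathbb P}(1)$. ■

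**Proof of Theorem 2.4.** Take $m=3$. Let $p$ be a product of rescaled bumps $\exp(-1/(1-t^2))$, supported in a small cube on which $1\le\ell\le1.1$. The functions $p$ and $x_jp$ are compactly supported and of Gevrey class 2, so $e(T)\le Ce^{-c\sqrt T}$. Let $\kappa$ equal one on $[0.9,1.2]$ and vanish outside $[0.7,1.8]$. For large $T$, the function $d_T$ then vanishes outside $\{0.6\le\ell\le1.9\}$.

Approximate the given density in $L^1$ by a smooth density $f_0$ with compact support in $\{\ell\ne0\}$. Take $j_0$ so large that $f_0=0$ on $\{|\ell|\le2^{1-j_0}\}$. Define

$$f(x)=c_0\Big[f_0(x)+\sum_{j\ge j_0}2^{-(2s+1)j}\,p_{2^j}(2^jx)\Big],$$

where $c_0$ normalizes the integral. The $j$-th term is $O(2^{-j})$ in $C^s$. Hence $f$ is a compactly supported $C^s$ density, and it tends to $f_0$ in $L^1$ as $j_0\to\infty$.

For large $j$, put $\delta^{(j)}(x)=c_14^{-js}d_{2^j}(2^jx)$. For a small enough constant $c_1$, its derivatives up to order $s$ are bounded by one. It vanishes on the support of $f_0$. It also vanishes on the support of each term of index $i\ne j$, because there $\ell(2^jx)\in2^{j-i}[1,1.1]$. Thus

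$$(\delta^{(j)}f)(x)=c_0c_12^{-(4s+1)j}\,(d_{2^j}p_{2^j})(2^jx).$$

By Lemma A.4, $\delta^{(j)}\in\mathcal D_q$, $\|\delta^{(j)}\|_\infty\to0$, and

$$\mathbb E|\delta^{(j)}(X)|\ge c\,2^{-(4s+q+1)j},\qquad\sup_{\mathcal C_3}|\widehat{\delta^{(j)}f}|\le C\exp(-c\,2^{j/2}).$$

Let $\delta_n=\delta^{(j)}$, where $j$ is the least integer with $2^j\ge A(\ln n)^2$ and $A$ is a large constant. The first bound is then the one claimed, and the second is $O(n^{-2})$. Since $\mathcal C_k\subset\mathcal C_3$ for $k\ge3$, Lemma A.3 applies. ■

**Proof of Theorem 2.5.** Take $m=8$, $p=f$ and $\kappa\equiv1$. Since $\rho\equiv1$, we have $p_T=f$. As $e(T)$ decreases faster than every power, there is a sequence $T_n\to\infty$ with $T_n=n^{o(1)}$ and $e(T_n)\le n^{-2}$. For Gaussian $f$, $e(T)\le Ce^{-cT^2}$, so a large multiple of $\sqrt{\ln n}$ will do.

Put $\delta_n=c_1T_n^{-s}d_{T_n}$ with $c_1$ small. By Lemma A.4, $\delta_n\in\mathcal D_q$, $\|\delta_n\|_\infty\to0$, and

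$$\mathbb E|\delta_n(X)|\ge cT_n^{-s},\qquad\sup_{\mathcal C_8}|\widehat{\delta_nf}|=O(n^{-2}).$$

Lemma A.3 applies to every $k\ge8$. ■

## REFERENCES

Bierens, H.J. (1982). Consistent model specification tests. *J. Econometrics* **20**, 105–134.

Cholaquidis, A. (2026). Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456.

Davison, M.E. (1983). The ill-conditioned nature of the limited angle tomography problem. *SIAM J. Appl. Math.* **43**, 428–448.

Eremenko, A., and D. Novikov (2004). Oscillation of Fourier integrals with a spectral gap. *J. Math. Pures Appl.* **83**, 313–365.

Escanciano, J.C. (2006). A consistent diagnostic test for regression models using projections. *Econometric Theory* **22**, 1030–1051.

Gerber, P.R., T. Jiang, Y. Polyanskiy and R. Sun (2023). Density estimation using the perceptron. arXiv:2312.17701.

Jack, I.S. (1971). Functions starlike and convex of order α. *J. London Math. Soc. (2)* **3**, 469–474.

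Konheim, A.G., and B. Weiss (1966). An occupancy discipline and applications. *SIAM J. Appl. Math.* **14**, 1266–1274.

Lavergne, P., and V. Patilea (2006). One for all and all for one: Dimension reduction for regression checks. Working paper, December 2006.

Lavergne, P., and V. Patilea (2012). One for all and all for one: Regression checks with many regressors. *J. Bus. Econom. Statist.* **30**, 41–52.

Li, L., and L. Zhu (2017). Specification testing for regressions: an approach bridging between local smoothing and global smoothing methods. arXiv:1710.05263.

Quinto, E.T. (1993). Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$. *SIAM J. Math. Anal.* **24**, 1215–1225.

Steinerberger, S. (2018). A metric Sturm–Liouville theory in two dimensions. arXiv:1809.01044.

Zheng, J.X. (1996). A consistent test of functional form via nonparametric estimation techniques. *J. Econometrics* **75**, 263–289.
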